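# Who Starts an Efficient Cascade?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a log-concave density of log-likelihood ratios, selfish individuals herd, but their public belief never enters a cascade set from outside. We show that a patient social planner's belief can enter one in finite time. The model has two states, finitely many actions without payoff ties, and atomless signals obeying the selfish no-cascade condition. Private likelihood ratios against the high state fill an interval $[\ell_-,\ell_+]$ with $\ell_+<\infty$.

(*i*) At every discount factor, an efficient cascade on an action can only be triggered by someone who takes a *different* action.

(*ii*) For $\ell_->0$ and discount factors near one, such cascades on the high state's best action occur if $\ell_--\log\ell_->\ell_+-\log\ell_+$, and never occur under the opposite strict inequality.

(*iii*) For discount factors near one, the value function is kinked at the edge of that cascade set if $\ell_+<2^{1-\ell_-}$, and smooth there if $\ell_+>2^{1-\ell_-}$. With a kink, almost every herd on that action begins with a cascade.

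## 1 INTRODUCTION

In a *herd*, everyone from some date on takes the same action. In a *cascade*, they do so whatever their private signals, and learning stops. The two go together in the discrete signal examples of Bikhchandani, Hirshleifer, and Welch (1992). Smith and Sørensen (2000) separated them: public beliefs converge to a *cascade set*, but may never arrive. Herrera and Hörner (2013, and an accompanying note) tied the absence of cascades to hazard ratio properties of the signals. A log-concave density of the log-likelihood ratio is enough to exclude them.

Smith and Sørensen (2005), henceforth SS, study a planner who chooses the individuals' decision rules to maximize discounted welfare. His cascade sets are smaller than the selfish ones, because he values information. So if the selfish never stop learning, one expects that he never does either. But SS also give a numerical example in which the planner reverses the order of the actions, assigning the high action to low signals. This suggests a question. Can a planner start a cascade where selfish individuals cannot, and if so, whose action starts it?

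**Dissent as the Trigger.** We assume atomless signals with interval support under which the selfish never start a cascade. Proposition 1 shows that, at any discount factor, taking action $a$ never moves the planner's belief into the cascade set of $a$. Any efficient cascade that starts after the first period must therefore be set off by a dissenter. For the top action $A$, the one best in the high state $H$, this dissenter is *more* optimistic about $H$ than those who take $A$.

Proposition 2 links such cascades to the smoothness of the value function. If it is differentiable at the edge of the cascade set of $A$, then a herd can form without a cascade. If it has a kink there, then almost every herd on $A$ begins with a cascade.

**Two Exact Boundaries.** Our main results say which case arises for a patient planner. Let private likelihood ratios against $H$ range over $[\ell_-,\ell_+]$, with $0<\ell_-<1<\ell_+<\infty$, and put
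$$\varphi(\ell)=\ell-1-\log\ell .$$
For discount factors near one, and priors outside the cascade set of $A$, Propositions 2–4 give:

| Range of the signals | Cascades on $A$ | Value at the edge |
|---|---|---|
| $\varphi(\ell_-)<\varphi(\ell_+)$ | Never start | Smooth |
| $\varphi(\ell_-)>\varphi(\ell_+)$ and $\ell_+>2^{1-\ell_-}$ | Start with non-vanishing chance in state $H$; from some priors a herd can form without one | Smooth |
| $\ell_+<2^{1-\ell_-}$ | Start whenever a herd on $A$ does, almost surely | Kinked |

Neither boundary depends on the payoffs, the number of actions, or the shape of the distribution within its range. The triggering action is the second best one in state $H$, even if it is strictly dominated. We do not treat signals lying exactly on a boundary.

For intuition, suppose the planner is nearly ready to settle on $A$. He keeps learning by having a rare individual take another action, as a flag. In state $H$, a flag costs the same whichever signals raise it. If signals with likelihood ratio $\ell$ do so, the log odds of $H$ rise on average by $\varphi(\ell)$ per flag. The best choice is one of the two extreme signals, and it may be the optimistic one. With pessimistic flags, beliefs drift toward the cascade set and jump away from it. With optimistic flags, they drift away and jump toward it, and a jump can cross the edge.

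**Relation to Earlier Work.** The planner's problem, its index rule, and the possibility of reversal are all due to SS. Their Lemma 12(*d*) asserts that log-concavity keeps beliefs from entering a cascade set, and states no restriction on the discount factor or the action order. Read that broadly, it is false, and their own example refutes it for discount factors near one.

The published successor, Smith, Sørensen, and Tian (2021), also derives the absence of delayed cascades from log-concavity, and proves that the natural action order is optimal at low discount factors. We claim no novelty for the absence of cascades under the natural order. What is new is the analysis with the order unrestricted, and the two boundaries. Finally, Lemma 14 of SS proves differentiability at the edge of a cascade set when the optimal rule there is unique. Proposition 4 shows that differentiability can fail robustly, however smooth the signal density is on its support.

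Section 2 sets up the planner's problem. Section 3 treats an arbitrary discount factor, and Section 4 the patient planner. After the conclusion, an appendix supplies the omitted proofs.

## 2 THE PLANNER'S PROBLEM

### 2.1 Payoffs and Signals

The state is $H$ or $L$, and $\pi\in(0,1)$ is the prior chance of $H$. Individuals $n=1,2,\ldots$ each see all earlier actions and a private signal, and then take an action $a\in\{1,\ldots,A\}$ with payoff $u(a,\omega)$. Here $A\ge2$, action $1$ is best in state $L$, action $A$ is best in state $H$, and no two actions tie in either state. The planner chooses a *rule*, mapping signals to actions, after every history. He maximizes the expected sum of payoffs, discounted by $\delta\in[0,1)$. An optimal strategy exists (SS, Lemma 3).

Signals are conditionally i.i.d. We identify a signal with its likelihood ratio $\ell$ of $L$ against $H$, so low $\ell$ is good news about $H$. If $\ell$ has law $F$ in state $H$, then it has law $\ell\,dF$ in state $L$. Unsubscripted expectations refer to state $H$; thus $E[\ell]=1$. **Two assumptions hold throughout.**

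**A-1** *The law $F$ is atomless, with support $[\ell_-,\ell_+]$, where $0\le\ell_-<1<\ell_+<\infty$.*

**A-2** *For every $\theta\in(\ell_-,\ell_+)$, we have $\ \ell_-E[\ell\mid\ell>\theta]<\theta<\ell_+E[\ell\mid\ell<\theta]$.*

Assumption A-2 says exactly that selfish individuals with two actions never enter a cascade set. Indeed, suppose they are indifferent at posterior odds $1$ on state $L$. Their cascade sets are then the odds up to $1/\ell_+$ and the odds from $1/\ell_-$ on. From public odds $1/\theta$, the two actions lead to $E[\ell\mid\ell<\theta]/\theta$ and $E[\ell\mid\ell>\theta]/\theta$.

The next fact follows from the argument for Lemma 6 of SS, which we recall in §A.1.

**Lemma 1** *Given A-1, assumption A-2 holds if $\log\ell$ has a strictly log-concave density, either in state $H$ or unconditionally.*

Every range in A-1 is compatible with this condition. Let $\log\ell$ in state $H$ be a unit variance normal, truncated to the range, and located so that $E[\ell]=1$.

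### 2.2 Regret and Indices

Let $\kappa_a=u(A,H)-u(a,H)$ be the regret from action $a$ in state $H$. Scale payoffs so that $\min_{a\ne A}\kappa_a=1$, and call the unique action with $\kappa_a=1$ the *runner-up*. Put $D=u(1,L)-u(A,L)$ and $r_a=[u(1,L)-u(a,L)]/D$, so that $r_1=0$ and $r_A=1$. We measure beliefs by the scaled odds $z$, and one-period costs by $c_a$:
$$z=\frac{D}{1-\delta}\cdot\frac{1-\pi}{\pi},\qquad c_a(z)=\kappa_a+(1-\delta)r_az .$$
A strategy has the two regrets
$$R=E\sum_n\delta^{n-1}\kappa_{a_n},\qquad X=(1-\delta)E_L\sum_n\delta^{n-1}r_{a_n}.$$
The planner minimizes $R+zX$. Write $W_\delta(z)$ for the minimum. The average present value in SS is then
$$v_\delta(\pi)=\pi u(A,H)+(1-\pi)u(1,L)-(1-\delta)\pi W_\delta(z),$$
so $v_\delta$ and $W_\delta$ have the same kinks.

The function $W_\delta$ is concave and nondecreasing, with $0\le W_\delta(z)\le\min\{z,\kappa_1/(1-\delta)\}$. Its slopes thus lie in $[0,1]$. A strategy optimal at $z$ has $X$ in the superdifferential $\partial W_\delta(z)$, and $R=W_\delta(z)-zX$.

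Given a rule at belief $z$, let $p_a$ be the chance of action $a$ in state $H$. Action $a$ is *used* if $p_a>0$, and it then leads to the belief $z_a=zE[\ell\mid a]$. A rule is *optimal* if it attains the minimum in the Bellman equation
$$W_\delta(z)=\min\sum_a p_a\,[c_a(z_a)+\delta W_\delta(z_a)].\tag{1}$$

Suppose the continuation strategy after $a$ has regrets $(R_a,X_a)$. Define its cost line $T_a$ and the *index* $I_a$ by
$$T_a(y)=R_a+yX_a\ \ge\ W_\delta(y),\qquad I_a(y)=c_a(y)+\delta T_a(y).\tag{2}$$
The whole strategy costs $E[I_a(z\ell)]$, where $a$ is the first action. So under an optimal strategy, almost every signal takes a used action with the least index at its posterior $y=z\ell$. This is the index rule of SS. If $\delta>0$, then also $T_a(z_a)=W_\delta(z_a)$ for each used action.

The *cascade set* $J_a=\{z:W_\delta(z)=c_a(z)/(1-\delta)\}$ consists of the beliefs where it is optimal to take $a$ forever. By concavity, it is a closed interval, possibly empty. In particular,
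$$J_A=\{z:W_\delta(z)=z\}=[0,z^*].$$
A *cascade on $a$ starts* when the public belief first lies in $J_a$. We break any tie there in favour of taking $a$ forever.

We need the following versions of Lemmas 2 and 11(*a*) of SS, proved in §A.2.

**Lemma 2 (Intervals and Limits)** *Let $\delta\in(0,1)$.*

(*a*) *Up to null sets, an optimal rule at any $z>0$ gives each used action an interval of signals.*

(*b*) *Under an optimal strategy, public beliefs $z_n$ converge a.s. to some $z_\infty\in[0,\infty]$, which is finite in state $H$. In either state, a.s. on the event $0<z_\infty<\infty$, we have $\max_ap_a\to1$, and $z_\infty\in J_a$ whenever $\limsup p_a=1$.*

## 3 CASCADES AT A FIXED DISCOUNT FACTOR

### 3.1 Only Dissent Starts a Cascade

Inside a cascade set, it cannot pay to single out any signal for a different action. This restricts the value function well beyond the set.

**Lemma 3** *Let $0<z\in J_a$ and $b\ne a$. Then for all $y\in(\ell_-z,\ell_+z)$,*
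$$c_b(y)+\delta W_\delta(y)>c_a(y)/(1-\delta).$$

*Proof:* Let $\Psi(y)$ be the left side less the right. At belief $z$, send a small interval of signals around $y/z$ to action $b$, followed by optimal play. After all other signals, take $a$ forever. This changes the cost by $p_b\Psi(z_b)$, which must be nonnegative. Shrinking the interval gives $\Psi(y)\ge0$.

Since $\Psi$ is concave, it is either positive or identically zero on $(\ell_-z,\ell_+z)$. In the latter case, $\delta W_\delta$ is affine there. It lies weakly below $\delta c_a/(1-\delta)$ and touches it at the interior point $z$, so the two coincide. Then $c_b=c_a$, contrary to the absence of ties. □

Taking $y=z$ shows that $a$ is the unique myopically best action at each positive $z\in J_a$. So no such belief lies in two cascade sets.

**Proposition 1 (Dissent)** *Assume A-1 and A-2, and let $\delta\in[0,1)$. If an optimal rule at a positive belief $z\notin J_a$ uses action $a$, then $z_a\notin J_a$.*

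*Proof:* Suppose $z_a\in J_a$. Let $J_a$ have endpoints $0\le z'\le z''\le\infty$. Complete the rule to an optimal strategy that takes $a$ forever after $a$, so that $I_a=c_a/(1-\delta)$. By (2) and Lemma 3, every other index strictly exceeds $I_a$ on $(\ell_-z',\ell_+z'')$. So almost every signal whose posterior lies in this interval takes $a$.

Assume $z>z''$, and put $\theta=\ell_+z''/z<\ell_+$. If $\theta\le\ell_-$, then all posteriors are at least $\ell_+z''$, and so $z_a>z''$. Otherwise, the signals taking $a$ include all $\ell<\theta$, and any others are larger. By A-2,
$$z_a\ge zE[\ell\mid\ell<\theta]>z\theta/\ell_+=z''.$$

Assume instead $z<z'$. If $\ell_-=0$, then all signals take $a$, and $z_a=z<z'$. If not, put $\theta=\ell_-z'/z>\ell_-$. When $\theta\ge\ell_+$, all posteriors are at most $\ell_-z'<z'$. When $\theta<\ell_+$, all $\ell>\theta$ take $a$, and A-2 gives
$$z_a\le zE[\ell\mid\ell>\theta]<z\theta/\ell_-=z'.$$
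Every case contradicts $z_a\in J_a$. □

### 3.2 Reversed Rules

We now focus on the top action. When $A$ is used, let $(\theta_-,\theta_+)$ be its interval of signals. Call the rule *reversed* if $A$ is used and $\theta_->\ell_-$. In a reversed rule, the individuals most convinced of state $H$ do not take the action that is best in $H$.

**Lemma 4** *Let $\delta\in(0,1)$, and fix a strategy optimal at $z>z^*$. Action $A$ is used if it is the unique myopically best action at $z$, and in particular if $(1-\delta)z<1$. Whenever $A$ is used:*

(*a*) *Its interval is not the whole support, $z_A>z^*$, and $T_A(y)\le\max\{y,z_A\}$ for all $y$.*

(*b*) *If $y/z$ lies in the closed interval of a used action $b\ne A$, then*
$$(1-\delta)y+\delta T_A(y)\ \ge\ c_b(y)+\delta W_\delta(y)\ \ge\ \kappa_b+\delta W_\delta(y).\tag{3}$$

(*c*) *If the rule is reversed, then $\delta R_A\ge1$ and $R\ge1$.*

*Proof:* Suppose $A$ is uniquely myopically best at $z$, but unused. Some used $b$ has $z_b\le z$, and $c_A<c_b$ on $[0,z]$. Renaming $b$ as $A$, with the same continuation, lowers the cost.

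(*a*) If all signals took $A$, then (1) would give $W_\delta(z)=z$. Next, $z_A>z^*$ by Proposition 1. Finally, $T_A(z_A)\le z_A$, and the slope of $T_A$ lies in $[0,1]$.

(*b*) Combine $I_A(y)\ge I_b(y)$ with (2).

(*c*) Let $b$ be taken just below $\theta_-$. The affine function $I_b-I_A$ is nonpositive just below $z\theta_-$ and nonnegative just above. So it is nonpositive at zero, whence $\delta R_A\ge\kappa_b+\delta R_b\ge1$. Every bracket in $R=\sum_ap_a[\kappa_a+\delta R_a]$ is then at least one. □

**Corollary 1** *Let $\delta\in(0,1)$. An optimal rule that leads into $J_A$ from outside is reversed. With two actions, this requires $\delta\ge1/2$.*

*Proof:* Suppose $z_b\in J_A$. Then $b\ne A$ by Proposition 1, and $c_A(z_b)<c_b(z_b)$ by Lemma 3. So $A$ is used, or else renaming $b$ as $A$ would lower the cost. As $z_b\le z^*<z_A$, the interval of $b$ lies below that of $A$. With two actions, $R_A\le1/(1-\delta)$, and Lemma 4(*c*) gives $\delta\ge1/2$. □

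The bound of $1/2$ for reversal with two actions is due to Smith, Sørensen, and Tian (2021).

### 3.3 Kinked and Smooth Edges

**Proposition 2 (How Herds Begin)** *Assume A-1 and A-2, and let $\delta\in(0,1)$.*

(*a*) *Suppose $W_\delta$ has a kink at $z^*$. Then every optimal rule at beliefs slightly above $z^*$ is reversed. In either state, beliefs that converge to a point of $J_A$ a.s. enter $J_A$ in finite time. Almost surely, any herd on $A$ starts on the same date as a cascade on $A$.*

(*b*) *Suppose $W_\delta$ is differentiable at $z^*$. Then no optimal rule at beliefs slightly above $z^*$ is reversed. From such a belief, there is a positive chance in each state that everyone takes $A$, and yet no cascade ever starts.*

*Proof:* First,
$$z^*\ge1/\ell_+ .\tag{4}$$
For if $z^*<z<1$, then $A$ is used. At an interior endpoint of its interval, the left side of (3) is at most $\ell_+z$ by Lemma 4(*a*), and the right side is at least one. So every such $z$ is at least $1/\ell_+$.

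By Lemma 3, $A$ is uniquely myopically best near $z^*$, and so is used there. Let $h=z^*[1-W_\delta'(z^*+)]$ measure the kink. The regret $R$ of any strategy optimal at $z$ tends to $h$ as $z\downarrow z^*$.

**Step 1** *If optimal rules at beliefs $z_k>z^*$, with $z_k\to z^*$, have $p_A\to1$, then $h=0$.*

Here $z_A\to z^*$ and $z_A>z^*$, so both $R$ and $R_A$ tend to $h$. Since regrets are bounded, $R=\sum_ap_a[\kappa_a+\delta R_a]$ yields $h=\delta h$.

**Step 2** *An unreversed optimal rule at $z$ slightly above $z^*$ has $z^*<z_A<z$ and $\theta_+\ge\ell_+z^*/z$.*

We have $\theta_-=\ell_-$ and $\theta_+<\ell_+$, so $z_A<z$. At $y=z\theta_+>z_A>z^*$, the left side of (3) is at most $y$. Lemma 3, applied at $z^*$, then forces $y\ge\ell_+z^*$.

**Step 3** *Part* (*a*).

Let $h>0$. By Step 2, unreversed optimal rules at beliefs tending to $z^*$ would have $p_A\to1$, contrary to Step 1.

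Suppose $z_n\to z^*$ from above. By Lemma 2(*b*), a.s. some action has $p_a\to1$ along a subsequence, and $z^*\in J_a$. This action must be $A$, again contrary to Step 1.

Finally, consider a herd on $A$. By the conditional Borel–Cantelli lemma, the chance of $A$ in the true state a.s. tends to one. By mutual absolute continuity, so does its chance in the other state. Since $(1-\delta)p_Az_A\le W_\delta(z_n)$ is bounded, $z_\infty$ is finite, and so lies in $J_A$ by Lemma 2(*b*). Thus beliefs enter $J_A$. All later actions equal $A$, while the preceding action, if there is one, does not, by Proposition 1.

**Step 4** *Part* (*b*).

Let $h=0$. Then $R<1$ slightly above $z^*$, and Lemma 4(*c*) excludes reversal. Start at such a belief $z_1$, with $\theta_0=\ell_+z^*/z_1>1$. Along the history where everyone takes $A$, Step 2 shows that $z_n$ falls but stays above $z^*$.

Let $\varepsilon_n<1$ be the chance in state $H$ of another action at date $n$. Only signals above $\theta_0$ take one, so
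$$\frac{z_{n+1}}{z_n}\le\frac{1-\theta_0\varepsilon_n}{1-\varepsilon_n}\le1-(\theta_0-1)\varepsilon_n .$$
As $z_n>z^*>0$, we get $\sum\varepsilon_n<\infty$. So this history has positive chance in state $H$. Its chance in state $L$ is $z_\infty/z_1>0$ times as large. □

## 4 THE PATIENT PLANNER

### 4.1 The Limit Problem

To let $\delta\to1$, we first bound the cost uniformly. The strategy below is a sequential test of power one, as in Robbins and Siegmund (1974).

**Lemma 5** *For each $\varepsilon\in(0,1)$, there is $C_\varepsilon$ with $W_\delta(z)\le C_\varepsilon+2\varepsilon z$ for all $\delta$ and $z$.*

*Proof:* Fix an informative threshold rule with actions $1$ and $A$ that takes $A$ with chance at most $\varepsilon$ in state $L$. Repeat it until the likelihood ratio of the history falls to $\varepsilon$ or less, and then take $A$ forever.

In state $H$, the log-likelihood ratio is a random walk with bounded steps and negative drift. It stops in finite expected time, which bounds $R$ independently of $\delta$. In state $L$, the chance of ever stopping is at most $\varepsilon$. So $X\le2\varepsilon$. □

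By (4) and Lemma 5, $1/\ell_+\le z^*\le2C_{1/4}$. Also, each $W_\delta$ is 1-Lipschitz. So every sequence of discount factors tending to one has a subsequence $\delta_k$ along which
$$z_k^*\to z^\circ\in(0,\infty),\qquad W_{\delta_k}\to W\ \text{ locally uniformly}.$$
Fix such a subsequence. The limit $W$ is concave with slopes in $[0,1]$. It equals $z$ on $[0,z^\circ]$, and $W(z)/z\to0$ as $z\to\infty$.

For $s\in\partial W(z)$, define
$$\Gamma(z,s,\ell)=W(z)+(\ell-1)zs-W(\ell z).$$
This is the informational gain per flag, when flags are rare and are raised by the signal $\ell$. It is convex in $\ell$ and vanishes at $\ell=1$. The cheapest flag costs one, and the next lemma says that the best flag just breaks even.

**Lemma 6 (Flags Break Even)**

(*a*) *$\Gamma(z,s,\ell)\le1$ for all $z>0$, $s\in\partial W(z)$ and $\ell\in[\ell_-,\ell_+]$.*

(*b*) *Let $z_k>z_k^*$ and $z_k\to z<\infty$, and take rules optimal at $(\delta_k,z_k)$. If infinitely many are reversed, then $\Gamma(z,s,\ell_-)=1$ for some $s\in\partial W(z)$. If infinitely many are not, then $\Gamma(z,s,\ell_+)=1$ for some $s\in\partial W(z)$. In particular, one of these equalities holds at each $z\ge z^\circ$.*

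(*c*) *For large $k$, the rules in* (*b*) *use only $A$ and the runner-up.*

*Proof:* (*a*) Send signals of chance $p$ at one end of the support to the runner-up $b$, and all others to $A$. Letting $k\to\infty$ in (1) gives
$$W(z)\le p[1+W(z_b)]+(1-p)W(z_A).$$
If this end is $\ell$, then $z_b\to\ell z$ and $(z_A-z)/p\to-(\ell-1)z$ as $p\to0$. Hence $\Gamma(z,W'(z-),\ell_+)\le1$ and $\Gamma(z,W'(z+),\ell_-)\le1$. These one-sided slopes maximize $\Gamma$ over $s\in\partial W(z)$ at the respective ends. Convexity in $\ell$ covers the interior.

(*b*) For large $k$, action $A$ is used by Lemma 4, and at least one endpoint of its interval $(\theta_-^k,\theta_+^k)$ is interior to the support. Pass to a subsequence on which each endpoint is always interior or never so. We may also assume that $z_A\to\hat z\ge z^\circ$, and that the slope of $T_A$ tends to some $s\in\partial W(\hat z)$.

Suppose $\theta_-^k$ is interior, and put $\beta_k=z_k\theta_-^k/z_A$. By A-2,
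$$\ell_-<\frac{\theta_-^k}{E[\ell\mid\ell>\theta_-^k]}\le\beta_k\le1 .$$
Apply (3) at $y=z_k\theta_-^k$. Every limit point $\beta$ of $\beta_k$ then obeys $\Gamma(\hat z,s,\beta)\ge1$. But convexity and (*a*) give $\Gamma(\hat z,s,\beta)\le(1-\beta)/(1-\ell_-)$. Thus $\beta=\ell_-$ and $\Gamma(\hat z,s,\ell_-)=1$. The ratio $\theta/E[\ell\mid\ell>\theta]$ is continuous, exceeds $\ell_-$ on the interior of the support, and tends to one as $\theta\uparrow\ell_+$. Therefore $\theta_-^k\to\ell_-$.

Suppose $\theta_+^k$ is interior. Then
$$1\le\frac{z_k\theta_+^k}{z_A}\le\frac{\theta_+^k}{E[\ell\mid\ell<\theta_+^k]}<\ell_+ ,$$
and $\theta_+^k\ge z_A/z_k$ is bounded away from zero. The same argument gives $\Gamma(\hat z,s,\ell_+)=1$ and $\theta_+^k\to\ell_+$.

In all cases, the interval of $A$ tends to the whole support. So $\hat z=z$, which proves the two equalities. For the last claim, take $z_k=\max\{z,z_k^*\}+1/k$.

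(*c*) Let $b\ne A$ be used infinitely often. Pass to a subsequence as above, with $z_b\to\beta z$ for some $\beta\in[\ell_-,\ell_+]$. Then (3) at $y=z_b$ gives $\kappa_b\le\Gamma(z,s,\beta)\le1$. □

For the function $c\log z$, the gain per flag is $c\varphi(\ell)$. This suggests comparing $W$ with
$$U_c(z)=\begin{cases}z,& z\le c,\\ c\,[1+\log(z/c)],& z\ge c.\end{cases}$$

**Lemma 7 (Logarithmic Bounds)** *Let $\ell_->0$, and put $c_\pm=1/\varphi(\ell_\pm)$.*

(*a*) *$U_{\min\{c_-,c_+\}}\le W\le U_{c_+}$.*

(*b*) *If $c_-<c_+$, then $\limsup_{z\to\infty}zW'(z-)\le c_-$.*

The proof is in §A.3.

### 4.2 When Cascades Occur

**Proposition 3 (Efficient Cascades)** *Assume A-1, A-2, and $\ell_->0$.*

(*a*) *Let $\varphi(\ell_-)<\varphi(\ell_+)$. For all $\delta$ near one, no optimal rule at any belief outside $J_A$ leads into $J_A$.*

(*b*) *Let $\varphi(\ell_-)>\varphi(\ell_+)$, and fix any prior $\pi\in(0,1)$. There is $\eta>0$ such that, for all $\delta$ near one and every optimal strategy, beliefs enter $J_A$ from outside with chance at least $\eta$ in state $H$. For all $\delta$ near one, the action that takes them there is the runner-up.*

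*Proof:* Entry into $J_A$ is possible only from beliefs $z\le z^*/\ell_-$, which are bounded uniformly in $\delta$. So Lemma 6 applies to any sequence of entering rules, after passing to a subsequence. Its part (*c*) gives the claim about the runner-up.

For (*a*), suppose entry occurs along a sequence $\delta_k\to1$. The entering rules are reversed by Corollary 1, so $\Gamma(z,s,\ell_-)=1$ for some $z$ and $s$. But $W=U_{c_+}$ by Lemma 7(*a*). Since $-t^2U_{c_+}''(t)\le c_+$,
$$\Gamma(z,s,\ell_-)\le\int_{\ell_-z}^{z}(t-\ell_-z)\frac{c_+}{t^2}\,dt=c_+\varphi(\ell_-)<1,$$
a contradiction.

For (*b*), it suffices to show that the entry chance has a positive lower limit along each subsequence of the kind fixed in §4.1.

**Step 1 (The Edge)** *We have $z^\circ>c_-$.*

Suppose $z^\circ\le c_-$. As $U_{c_-}\le W\le z$, the function $W$ is differentiable at $z^\circ$ with slope one. Then $\Gamma(z^\circ,1,\ell_-)=0$, while
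$$\Gamma(z^\circ,1,\ell_+)=\ell_+z^\circ-W(\ell_+z^\circ)\le\ell_+c_--U_{c_-}(\ell_+c_-)=c_-\varphi(\ell_+)<1 .$$
This contradicts Lemma 6(*b*).

**Step 2 (Slopes Bound the Entry Chance)** *If a strategy optimal at $z>z^*$ enters $J_A$ with chance $P$ in state $H$, then*
$$zX\ge z^*\,[1-P-(1-\delta)z].\tag{5}$$

The first $n$ actions have likelihood ratio $z_{n+1}/z$. Without entry, $z_{n+1}>z^*$. Hence
$$z\,P_L(a_n=A)=E[z_{n+1};\,a_n=A]\ge z^*[P_H(a_n=A)-P].$$
Average over $n$ with weights $(1-\delta)\delta^{n-1}$. The left side averages to at most $zX$, since $r_A=1$. The average of $P_H(a_n\ne A)$ is at most $(1-\delta)R\le(1-\delta)z$. This gives (5).

**Step 3 (A Window of Beliefs)** *There are $K>z^\circ$ and $\eta'>0$ such that, for large $k$, the entry chance is at least $\eta'$ from every $z\in[K,K/\ell_-]$.*

Fix $c'\in(c_-,z^\circ)$. By Lemma 7(*b*), choose $K>z^\circ$ with $zW'(z-)\le c'$ for all $z\ge K$. Optimal strategies have $X\in\partial W_{\delta_k}(z)$, and limits of such slopes are supergradients of $W$. So $zX\le c'+o(1)$ uniformly on the window. By (5), $P\ge1-c'/z^\circ-o(1)$.

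**Step 4 (Reaching the Window)** *From the prior $\pi$, beliefs visit this window with a chance tending to one in state $H$.*

The initial belief $z_1=D(1-\pi)/[(1-\delta)\pi]$ tends to infinity. By Lemma 2(*b*), $z_\infty$ a.s. lies in a cascade set. On $J_a$ with $a\ne A$, we have $W_\delta\ge1/(1-\delta)$, and so $z\ge[1/(1-\delta)-C_\varepsilon]/(2\varepsilon)$ by Lemma 5.

Since $z_n$ is a nonnegative martingale in state $H$, Markov's inequality bounds the chance of ending in such a set by $2\varepsilon D(1-\pi)/\pi+o(1)$. As $\varepsilon$ is arbitrary, $z_\infty\le z^*<K$ with chance tending to one. Each action multiplies the belief by at least $\ell_-$, so the window cannot be skipped.

The strategy remains optimal on reaching the window, so Steps 3 and 4 prove (*b*). □

With $\ell_->0$, our assumptions are symmetric in the states, so the result applies to action $1$ too. Now $\varphi(1/\ell)<\varphi(\ell)$ for $\ell>1$. Thus part (*a*) covers action $A$ if $\ell_-\ell_+\ge1$, and action $1$ if $\ell_-\ell_+\le1$. A sufficiently patient planner therefore starts delayed cascades on at most one extreme action, and on neither when the range of private beliefs is symmetric.

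### 4.3 When Every Herd Begins with a Cascade

**Proposition 4 (The Kink)** *Assume A-1 and A-2, allowing $\ell_-=0$.*

(*a*) *If $\ell_+<2^{1-\ell_-}$, then $W_\delta$ has a kink at $z^*$ for all $\delta$ near one.*

(*b*) *If $\ell_+>2^{1-\ell_-}$, then $W_\delta$ is differentiable at $z^*$ for all $\delta$ near one.*

*Proof:* In each part, suppose the claim fails along a sequence $\delta_k\to1$, and pass to a limit $W$. Let $g(z)=z-W(z)$. This function is convex and nondecreasing, and vanishes on $[0,z^\circ]$. Writing $m=1-s\in\partial g(z)$, we have
$$\Gamma=g(\ell z)-g(z)-(\ell-1)zm .$$
This expression is unaffected by a change in the units of $z$, so take $z^\circ=1$. Put $\alpha=1/(1-\ell_-)$. Lemma 6(*a*) at $\ell_-$ says that
$$zg'(z+)\le\alpha\,[1+g(z)-g(\ell_-z)].\tag{6}$$
Since $g\ge0$, it follows that
$$[1+g(z)]/z^\alpha\ \text{ is nonincreasing.}\tag{7}$$

(*a*) Here $\ell_+^\alpha<2$, and we suppose the edges are smooth. By Proposition 2(*b*), there are unreversed optimal rules at beliefs within $1/k$ above $z_k^*$. Lemma 6(*b*) then gives $g(\ell_+)-(\ell_+-1)m=1$ for some $m\ge0$. But (7) gives $g(\ell_+)\le\ell_+^\alpha-1<1$, a contradiction.

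(*b*) Here $\ell_+^\alpha>2$, and we suppose the edges are kinked. By Proposition 2(*a*), there are reversed optimal rules within $1/k$ above $z_k^*$. Lemma 6(*b*) gives $(1-\ell_-)m=1$ for some $m\in\partial g(1)$. Lemma 6(*a*) also applies at $z=1$, with $m=0$. Thus
$$g'(1+)\ge\alpha,\qquad g(\ell_+)\le1.\tag{8}$$

Let $w\ge1$ be the largest number such that $g(z)=z^\alpha-1$ on $[1,w]$. By (8), $w<\ell_+$, and so $w^\alpha=1+g(w)\le2$. Moreover $\ell_-w<1$. This is clear if $\ell_-=0$, and otherwise follows from $\ell_-^{-\alpha}\ge e>2$.

If the $\ell_-$ equality of Lemma 6(*b*) held throughout an interval just above $w$, then $zg'=\alpha(1+g)$ would hold a.e. just above $w$. The formula $g=z^\alpha-1$ would then extend beyond $w$. So the $\ell_+$ equality must hold at points decreasing to $w$. Subgradients at these points are at least $g'(w+)\ge\alpha w^{\alpha-1}$, by convexity if $w>1$ and by (8) if $w=1$. In the limit,
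$$g(\ell_+w)\ge1+g(w)+(\ell_+-1)\alpha w^\alpha=w^\alpha[1+(\ell_+-1)\alpha].$$
On the other hand, (7) and (8) give
$$1+g(\ell_+w)\le w^\alpha[1+g(\ell_+)]\le2w^\alpha .$$
Together these imply $w^\alpha[1-(\ell_+-1)\alpha]\ge1$. As $w^\alpha\le2$, this requires $(\ell_+-1)\alpha\le1/2$. But
$$(\ell_+-1)\alpha\ge\alpha\log\ell_+>\log2>1/2,$$
a contradiction. □

The two boundaries never meet. For with $x=1-\ell_-\in(0,1)$,
$$\varphi(2^{x})=\sum_{j\ge2}\frac{(x\log2)^j}{j!}<\sum_{j\ge2}\frac{x^j}{j}=\varphi(\ell_-).$$
This completes the table in the introduction, and shows that each of its rows occurs.

**A Bounded Example.** Let the most optimistic private belief be $2/3$, so that $\ell_-=1/2$, and let the planner be sufficiently patient. If $\ell_+<\sqrt2$, then almost every herd on $A$ begins with a cascade. Delayed cascades on $A$ remain possible until $\ell_+$ reaches the root of $\varphi(\ell_+)=\varphi(1/2)$, which is about $1.756$. Beyond that they never occur. The symmetric range has $\ell_+=2$.

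**The Example of SS.** In their Figure 1, there are two actions, and private beliefs $\sigma$ have density proportional to $\sigma^6$ on $(0,4/7)$. The log-likelihood ratio has density proportional to $\sigma^7(1-\sigma)$, which is strictly log-concave in the log odds. Exchange the names of the states and of the actions. Then $\ell_-=0$ and $\ell_+=4/3<2$, so the edge is kinked for $\delta$ near one.

With $\ell_-=0$, no other cascade set contains a finite belief, as one sees by letting $y\downarrow0$ in Lemma 3 with $b=A$. So $z_\infty\in J_A$ a.s. in state $H$, and Proposition 2(*a*) applies. In the original labels, for $\delta$ near one and any interior prior outside the cascade set of action 1, *a cascade on action 1 a.s. starts in finite time in state $L$, and it is triggered by someone taking action 2.* Selfish individuals with these signals never enter a cascade set from outside.

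## 5 CONCLUSION

A cascade is usually read as a sign that individuals undervalue information. Yet under signal conditions that keep selfish individuals from ever starting one, a patient planner may end social learning at a finite date. He does so by having his most confident individuals announce themselves with the wrong action. For the top action, and off the two boundaries, the extreme likelihood ratios alone decide whether this happens and whether it always precedes a herd.

We have not settled the boundary cases, or estimated how patient the planner must be. At intermediate discount factors, Propositions 1 and 2 apply, but we have no general test on primitives for the kink.

Several ingredients have precedents outside the herding planner's problem. Ranking experiments by information per unit of regret is the principle of Lai and Robbins (1985). The choice between optimistic and pessimistic flags resembles the choice between confirming and contradicting Poisson news in Che and Mierendorff (2019). Within social learning, Peres, Rácz, Sly, and Stuhl (2018) use rare deviators to *break* cascades. Brandl, Huang, and Jain (2026) ask whether disclosure and transfers can keep the expected number of mistakes finite with unbounded signals. Those two papers concern the speed of learning that continues forever, whereas this one concerns how efficient learning stops.

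## A APPENDIX: OMITTED PROOFS

### A.1 Log-Concavity: Proof of Lemma 1

With equally likely states, the density $f$ of $x=\log\ell$ in state $H$ is the unconditional density times the log-concave function $2/(1+e^x)$. So $f$ is strictly log-concave under either hypothesis.

Given $\ell>\theta$, the variable $\log(\ell/\theta)$ has density proportional to $f(\log\theta+x)$ on $x>0$. As $\theta$ rises, this law strictly falls in the likelihood ratio order. The same holds given $\ell<\theta$, on $x<0$. Hence $\theta/E[\ell\mid\ell>\theta]$ and $\theta/E[\ell\mid\ell<\theta]$ both strictly increase in $\theta$. The first tends to $\ell_-$ as $\theta\downarrow\ell_-$, and the second tends to $\ell_+$ as $\theta\uparrow\ell_+$. □

### A.2 Intervals and Limits: Proof of Lemma 2

(*a*) Indices are affine and $F$ is atomless. So it suffices to show that two used actions $a\ne b$ cannot have the same index function. If they did, we could divide the signals where this index is least between $a$ and $b$ in any way, and the strategy would remain optimal. Then $T_a$ and $T_b$ would both equal $W_\delta$ at the mean posterior of every non-null subset of those signals. At least two such posteriors exist. So $T_a=T_b$, and hence $c_a=c_b$, contrary to the absence of ties.

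(*b*) In state $H$, $z_n$ is a nonnegative martingale, and in state $L$, so is $1/z_n$. This gives convergence.

Suppose an interval rule has $\max_ap_a<1-\eta$. Then one of its thresholds $\theta$ has $F(\theta)\in[\eta/2,1-\eta/2]$. Therefore
$$\sum_ap_a(z_a/z-1)^+\ge E[\ell-1;\,\ell>\theta]\ge\gamma,$$
where $\gamma>0$ depends only on $\eta$ and $F$. As $z_a/z\le\ell_+$, the belief rises by a factor of at least $1+\gamma/2$ with chance at least $\gamma/(2\ell_+)$ in state $H$. Such a rise is more likely still in state $L$.

The conditional Borel–Cantelli lemma (Breiman 1968, Corollary 5.29) states that adapted events a.s. occur infinitely often exactly when their conditional chances have an infinite sum. So if $z_n$ has a positive finite limit, such rules are a.s. used only finitely often. Thus $\max_ap_a\to1$.

If $p_a\to1$ along a subsequence, then (1) gives $W_\delta(z_\infty)=c_a(z_\infty)+\delta W_\delta(z_\infty)$ in the limit. That is, $z_\infty\in J_a$. □

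### A.3 Logarithmic Bounds: Proof of Lemma 7

Write $W'$ for the right derivative.

**Claim 1** *The function $zW'(z)$ is bounded.*

*Proof:* Let $\lambda=(1+\ell_+)/2$. By Lemma 6(*a*),
$$1\ge\int_z^{\ell_+z}[W'(z)-W'(t)]\,dt\ge(\ell_+-\lambda)z\,[W'(z)-W'(\lambda z)].$$
Apply this at $z,\lambda z,\lambda^2z,\ldots$, and sum the resulting bounds on the slope differences. Since $W'(\infty)=0$, we get $W'(z)\le C/z$ for a constant $C$. □

The next two claims prove part (*a*). They use the comparison argument familiar from viscosity solutions (Crandall and Lions 1983). For a concave function $V$ with a locally Lipschitz derivative on $(0,\infty)$, put
$$\Gamma_V(z,\ell)=V(z)+(\ell-1)zV'(z)-V(\ell z)=\int_z^{\ell z}(\ell z-t)\,[-V''(t)]\,dt .$$
If $-t^2V''(t)\le c$ a.e., then $\Gamma_V(z,\ell)\le c\varphi(\ell)$.

**Claim 2** *$W\le U_{c_+}$.*

*Proof:* Let $V=U_{c_+}+\eta\sqrt z$, with $\eta>0$. By Claim 1, $W-V\to-\infty$ as $z\to\infty$. If $W-V$ is positive somewhere, then it has a global maximum at some $z$. This $z$ exceeds $c_+$, since $W(y)\le y\le V(y)$ for $y\le c_+$.

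At the maximum, $V'(z)\in\partial W(z)$, and
$$\Gamma(z,V'(z),\ell_+)\ge\Gamma_V(z,\ell_+)>c_+\varphi(\ell_+)=1 .$$
This contradicts Lemma 6(*a*). Now let $\eta\to0$. □

**Claim 3** *$W\ge U_c$, where $c=\min\{c_-,c_+\}$.*

*Proof:* Fix $\eta\in(0,1)$ and $K>c$. Let $V(z)=(1-\eta)[U_c(z)-cz/K]$ for $z\le K$, and let $V$ be constant thereafter. Then $V$ is concave and continuously differentiable, $V(z)\le z$, and $-t^2V''(t)\le(1-\eta)c$.

Suppose $W-V$ is negative somewhere. As $W$ is nondecreasing and equals $z$ on $[0,z^\circ]$, this difference has a global minimum at some $z\in(z^\circ,K]$. There $W'(z+)\ge V'(z)\ge W'(z-)$, so concavity forces $\partial W(z)=\{V'(z)\}$. Minimality gives
$$\Gamma(z,V'(z),\ell_\pm)\le\Gamma_V(z,\ell_\pm)\le1-\eta .$$
This contradicts Lemma 6(*b*). Now let $\eta\to0$ and $K\to\infty$. □

**Claim 4** *If $c_-<c_+$, then $\limsup_{z\to\infty}zW'(z-)\le c_-$.*

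*Proof:* Let $\psi(x)=e^xW'(e^x)$, which is bounded by Claim 1. Put $t=-\log\ell_-$, so that $t-(1-\ell_-)=1/c_-$. By Lemma 6(*a*),
$$S(x)=1-\int_{x-t}^x\psi(y)\,dy+(1-\ell_-)\psi(x)\ge0 .$$
Since $\psi$ is bounded and is a.e. the derivative of $W(e^x)$,
$$\int_0^NS(x)\,dx=N-W(e^N)/c_-+O(1).$$
By Claim 3, the right side is bounded above. So $S$ is integrable on $[0,\infty)$.

Take any $x_j\to\infty$, and any weak-$*$ limit point $\bar\psi\in L^\infty(\mathbb R)$ of the translates $\psi(x_j+\cdot)$. The translates of $S$ vanish in $L^1$ on compact sets. Hence $\chi=\bar\psi-c_-$ solves
$$\int_{x-t}^x\chi(y)\,dy-(1-\ell_-)\chi(x)=0\quad\text{a.e.}$$
So the Fourier transform of $\chi$, a tempered distribution, is annihilated by the smooth function
$$M(\xi)=\int_0^te^{-i\xi y}\,dy-(1-\ell_-).$$
This function has no real zero. Indeed, $M(0)=1/c_-$. For $\xi\ne0$, its imaginary part vanishes only if $\cos\xi t=1$, and then $M(\xi)=-(1-\ell_-)$. Therefore $\chi=0$.

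Thus the translates of $\psi$ converge weak-$*$ to $c_-$. For each $\varepsilon>0$, this gives $W(z)-W(e^{-\varepsilon}z)\to\varepsilon c_-$ as $z\to\infty$. By concavity, that difference is at least $(1-e^{-\varepsilon})zW'(z-)$. Letting $\varepsilon\to0$ proves the claim, and with it part (*b*). □

## References

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Brandl, F., W. Huang, and A. Jain (2026): "On the Inefficiency of Social Learning," arXiv:2602.08812.

Breiman, L. (1968): *Probability.* Addison-Wesley, Reading, Mass.

Che, Y.-K., and K. Mierendorff (2019): "Optimal Dynamic Allocation of Attention," *American Economic Review*, 109, 2993–3029.

Crandall, M. G., and P.-L. Lions (1983): "Viscosity Solutions of Hamilton–Jacobi Equations," *Transactions of the American Mathematical Society*, 277, 1–42.

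Herrera, H., and J. Hörner (2013): "Biased Social Learning," *Games and Economic Behavior*, 80, 131–146.

——— (n.d.): "A Necessary and Sufficient Condition for Information Cascades," mimeo.

Lai, T. L., and H. Robbins (1985): "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics*, 6, 4–22.

Peres, Y., M. Z. Rácz, A. Sly, and I. Stuhl (2018): "How Fragile Are Information Cascades?," arXiv:1711.04024.

Robbins, H., and D. Siegmund (1974): "The Expected Sample Size of Some Tests of Power One," *Annals of Statistics*, 2, 415–436.

Smith, L., and P. N. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

——— (2005): "Informational Herding and Optimal Experimentation," Discussion Paper 05-13, Department of Economics, University of Copenhagen.

Smith, L., P. N. Sørensen, and J. Tian (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.
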